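\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Rr}{R_{\mathrm{ref}}}
\newcommand{\wref}{\omega_{\mathrm{ref}}}
\newcommand{\Ph}{\mathcal P^{\mathrm{hgh}}}
\newcommand{\Cay}{\operatorname{Cay}}

\title{Singularity-Free Guiding Vector Fields on $\SO$ for Every Left-Invariant Metric, with Metric-Independent Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the singularity-free guiding vector field (SF-GVF) theorem of Bautista Villar and Garcia de Marina from the bi-invariant metric to every left-invariant Riemannian metric on $\SO$. The setting is kinematic, with a smooth regular path and a $C^1$ progression behavior of at most linear outward growth. First, we construct a closed-form $C^1$ field that achieves convergence, path invariance and non-degeneracy on the original domain, which excludes only half-turn errors. The attitude error converges exponentially, along a curve at most $15$ times as long as a shortest curve of the chosen metric. The constants that bound the overshoot and the commanded rate are also independent of the metric, however expensive one body axis is. For the original field, the worst-case length ratio is unbounded over metrics, however its gain matrix is tuned. Second, we show that a constant loss is unavoidable: for no family of $C^1$ guiding fields on this domain can $15$ be replaced by a number below $\sqrt2$. The construction also yields guidance that respects any origin-symmetric convex rate envelope with nonempty interior, provided the nominal motion leaves a margin.
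\end{abstract}

\section{Introduction}

A vehicle that follows an attitude path rarely turns equally well about all of its axes. A multirotor has little yaw authority, and a spacecraft may have to work with a degraded wheel. Such preferences are described by a weight $M\succ0$ on the body rates, that is, by a left-invariant metric on $\SO$. A good guidance law should bring the attitude to the path along a curve that is short in this metric.

Bautista Villar and Garcia de Marina \cite{source} constructed an SF-GVF on $\SO$ with a designer-specified progression behavior. Their field is given in closed form on the set $\mathcal D$ of states whose error angle is below $\pi$. Their theorem concerns $M=I$, and they leave general left-invariant metrics as future work. The obvious extension is to follow the shortest geodesics of $M$, but it gives up two features of their result. It requires solving a boundary-value problem at each state, and it breaks down on the cut locus. For $M=\operatorname{diag}(1,1,\ell^2)$ with $\ell^2>2$, the cut locus contains the rotations about the third axis through all angles in $(2\pi/\ell^2,\pi]$ \cite{PS}. The singular set therefore approaches the path as the anisotropy grows.

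Our first contribution is a closed-form $C^1$ field that solves the problem of \cite{source} on the same domain $\mathcal D$ and is adapted to an arbitrary $M\succ0$ (Theorem~\ref{thm:main}). Let $d$ be the $M$-distance from the attitude to the current reference point. For any prescribed $k,\eta>0$, and under Assumptions~\ref{as:path} and~\ref{as:nu} on the path and the progression $\nu$, the error curve has length at most $15\,d(0)$, and
\[
d(t)\le15\,e^{-kt}d(0),\qquad
\|\omega\|_M\le(1+\eta)\|\nu\wref\|_M+44\,k\,d .
\]
The constants do not depend on $M$. They persist as the cost of one axis tends to infinity, although the limiting two-input system admits no $C^1$ time-invariant stabilizing feedback \cite{Brockett}. A saturated version of the field keeps the command inside a given symmetric convex actuation envelope whenever the nominal motion leaves a margin (Corollary~\ref{cor:env}). In \cite{source}, feasibility of the transient is an assumption.

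Our second contribution is a pair of lower bounds. Let $\ell_1\le\ell_2\le\ell_3$ be the square roots of the eigenvalues of $M$. For every gain matrix, the field of \cite{source} loses a factor of at least $\ell_3/(6\ell_2)$ in length on some path. A loss of the same order affects every error feedback that respects the symmetry of the metric (Proposition~\ref{prop:sym}). Without symmetry, a factor approaching $\sqrt2$ is still unavoidable for strongly anisotropic metrics (Theorem~\ref{thm:lower}).

The best universal factor thus lies in $[\sqrt2,15]$; we do not determine it. As in \cite{source}, the results concern the guidance layer, with all three body rates as inputs. The derivatives of our field are not bounded uniformly in $M$, and we make no claim about inner-loop dynamics or noise.

\subsection{Related works}

\textbf{Guiding vector fields.} The use of the path parameter as a virtual state follows Yao et al.\ \cite{Yao21}. The problem formulation and the tangential direction used below are those of \cite{source}. Fields on manifolds and on matrix Lie groups are studied in \cite{Yao23,Bartelt}. Akhtar \cite{Akhtar} treats torque-level following of embedded closed attitude paths, locally and with the bi-invariant metric. Xiao et al.\ \cite{Xiao} prescribe the physical speed and saturate the command in Euclidean space. We are not aware of an earlier continuous field on $\mathcal D$ with a length guarantee that is uniform over metrics.

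\textbf{Left-invariant geometry.} Feedback derived from an error function on a Riemannian manifold is classical \cite{BM}. Podobryaev and Sachkov \cite{PS} found the cut locus of the axisymmetric metrics on $\SO$. Eldredge, Gordina and Saloff-Coste \cite{EGS} estimated balls uniformly over the left-invariant metrics of $\mathrm{SU}(2)$. The length scales in Lemma~\ref{lem:dist} are those underlying their analysis. Our task is to realize these scales by the integral curves of a single $C^1$ field.

\textbf{Nonholonomic stabilization.} Brockett's obstruction can be avoided by discontinuous feedback \cite{Astolfi}, and nearly time-optimal laws exist among hybrid and patchy feedbacks \cite{PT,AB}. Here the field must be $C^1$ and time-invariant, and it may use the expensive axis sparingly. We borrow two familiar devices. One is the stereographic attitude parametrization of Tsiotras and Longuski \cite{TL}. The other is the approach to a line with a heading that depends on the cross-track error \cite{Nelson}.

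\subsection{Outline}

Section~\ref{sec:prelim} introduces the coordinates, the metrics and the problem. Section~\ref{sec:field} constructs the field and proves its guarantees. Section~\ref{sec:limits} contains the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,e_3$ for the standard basis, and $u^\wedge v=u\times v$.

\subsection{Coordinates on $\SO$}

Let $\mathcal B\subset\SO$ be the set of rotations through angles less than $\pi$. The Cayley map $\Cay(g)=(I+g^\wedge)(I-g^\wedge)^{-1}$ is a diffeomorphism $\mathbb R^3\to\mathcal B$. It gives the rotation about $g$ through $2\arctan\|g\|$, and the body rate of $\Cay(g(t))$ is
\begin{equation}\label{eq:cay}
\frac{2}{1+\|g\|^2}\,(\dot g-g\times\dot g).
\end{equation}
We mainly use the factorization
\begin{equation}\label{eq:chart}
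Q=\Cay(0,x,y)\exp(\theta e_1^\wedge),\qquad \zeta:=x+iy,\qquad N:=1+|\zeta|^2 .
\end{equation}
If $(q_0,q_1,q_2,q_3)$ is the unit quaternion of $Q\in\mathcal B$ with $q_0>0$, then
\[
\theta=2\arctan\frac{q_1}{q_0},\qquad \zeta=\frac{q_2+iq_3}{q_0-iq_1},\qquad q_0=\frac{\cos(\theta/2)}{\sqrt N}.
\]
Thus $(\zeta,\theta)$ is a diffeomorphism from $\mathcal B$ onto $\mathbb C\times(-\pi,\pi)$. By \eqref{eq:cay}, the body rate $\Omega$ defined by $\dot Q=Q\Omega^\wedge$ has components
\begin{equation}\label{eq:kin}
\Omega_1=\dot\theta-\frac2N(x\dot y-y\dot x),\qquad
\Omega_2+i\Omega_3=\frac2N\,e^{-i\theta}\dot\zeta .
\end{equation}
One can picture a planar vehicle with position $\zeta$ and heading $\theta$. It turns with $\Omega_1$, drives with $\Omega_2$ and slips sideways with $\Omega_3$.

\subsection{Left-invariant metrics}

For symmetric $M\succ0$, put $\|\Omega\|_M=(\Omega^\top M\Omega)^{1/2}$. A curve with body rate $\Omega$ has length $\int\|\Omega\|_M\,dt$. Let $d(\cdot,\cdot)$ be the resulting distance on $\SO$, and let $d(Q):=d(I,Q)$. A fixed change of body axes preserves $\mathcal B$, so we take
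\[
M=\operatorname{diag}(\ell_1^2,\ell_2^2,\ell_3^2),\qquad 0<\ell_1\le\ell_2\le\ell_3,\qquad
\lambda:=\frac{\ell_1}{\ell_2},\qquad \epsilon:=\frac{\ell_2}{\ell_3}.
\]
Both $\lambda$ and $\epsilon$ lie in $(0,1]$.

\subsection{Path and progression specification}

The designer supplies a curve $\Rr:\mathbb R\to\SO$, with $d\Rr/d\gamma=\Rr\wref^\wedge$. The augmented state $\xi=(R,\gamma)$ obeys
\begin{equation}\label{eq:sys}
\dot R=R\omega^\wedge,\qquad\dot\gamma=u_\gamma .
\end{equation}
The error is $R_e=\Rr(\gamma)^\top R$, so that $d(R_e)=d(\Rr(\gamma),R)$. Following \cite{source}, let
\[
\mathcal D=\{\xi:R_e\in\mathcal B\},\qquad \phi=\log(R_e)^\vee,\qquad \Ph=\{\xi:R_e=I\}.
\]

\begin{assump}\label{as:path}
The curve $\Rr$ is $C^\infty$, and $\wref$ never vanishes.
\end{assump}

\begin{assump}\label{as:nu}
The progression behavior $\nu:\mathcal D\to\mathbb R$ is $C^1$, and $\gamma\,\nu(\xi)\le c_\nu(1+\gamma^2)$ for some $c_\nu\ge0$.
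\end{assump}

\begin{remark}
The growth bound serves only to prevent finite escape of $\gamma$. It holds for the constant and point-convergence behaviors of \cite{source}. No such condition is stated there, but one is needed: for $\nu=1+\gamma^2$, the prescribed motion along the path itself escapes in finite time.
\end{remark}

\subsection{Problem statement}

\begin{problem}[Path following with progression behavior, after \cite{source}]\label{prob}
Find a $C^1$ field $\chi=(\omega,u_\gamma):\mathcal D\to\mathbb R^4$ for \eqref{eq:sys} with the following properties.
\begin{enumerate}
\item (Convergence) Every solution starting in $\mathcal D$ exists in $\mathcal D$ for all $t\ge0$, and $\phi\to0$.
\item (Path invariance) The set $\Ph$ is forward invariant, and $u_\gamma=\nu$ on it.
\item (Non-degeneracy) The field vanishes only where $\phi=0$ and $\nu=0$.
\end{enumerate}
\end{problem}

For any field, differentiating $R_e$ gives
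\begin{equation}\label{eq:err}
\dot R_e=R_e\Omega^\wedge,\qquad \Omega:=\omega-R_e^\top\wref\,u_\gamma .
\end{equation}
We call $\Omega$ the \emph{corrective rate}.

\begin{defn}[Length ratio]
The transient length from $\xi_0$ and the length ratio of $\chi$ are
\[
E(\xi_0)=\int_0^\infty\|\Omega(\xi(t))\|_M\,dt,\qquad
\kappa_M(\chi)=\sup_{\xi_0\in\mathcal D\setminus\Ph}\frac{E(\xi_0)}{d(R_e(\xi_0))}.
\]
\end{defn}

Every solution of Problem~\ref{prob} has $\kappa_M\ge1$. Equality means that all error curves are shortest geodesics. We seek solutions for which $\kappa_M$ is bounded independently of $M$.

\section{SF-GVF for an arbitrary left-invariant metric}\label{sec:field}

The estimates below are homogeneous in $M$, so we carry out the construction with $\ell_2=1$. Then $\|\Omega\|_M^2=\lambda^2\Omega_1^2+\Omega_2^2+\epsilon^{-2}\Omega_3^2$.

The field performs three overlapping maneuvers. The planar vehicle turns to a heading $h(y)$, drives to the line $y=0$ while straightening out, and then drives along that line to the origin. The cusp between the last two maneuvers is rounded off by slipping, on a scale small enough for the slip to be affordable.

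Fix a smooth even function $b:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,0.8]$ and vanishes on $[1,\infty)$. For example,
\[
b(r)=\frac{f(1-r^2)}{f(1-r^2)+f(r^2-0.64)},\qquad
f(u)=\begin{cases}e^{-1/u},&u>0,\\0,&u\le0.\end{cases}
\]
Define the following smooth functions of $y$:
\begin{equation}\label{eq:funcs}
\begin{aligned}
\tau&=\frac{\sqrt2\,y/\lambda}{\bigl(\epsilon^2+\sqrt{\epsilon^4+y^2/\lambda^2}\bigr)^{1/2}},&\qquad
h&=b(\tau)\,\tau+\bigl(1-b(\tau)\bigr)\frac\pi2\operatorname{sgn}\tau,\\
\sigma&=\sqrt{\sin^2h+\epsilon^2\cos^2h},&
p&=\frac{(1-\epsilon^2)\sin h\cos h}{\sigma^2}.
\end{aligned}
\end{equation}
The first of these is the inverse of
\begin{equation}\label{eq:ytau}
y=\tfrac\lambda2\,\tau\sqrt{\tau^2+4\epsilon^2}.
\end{equation}
The function $h$ is odd and nondecreasing, equals $\pm\pi/2$ for $|\tau|\ge1$, and satisfies
\begin{equation}\label{eq:h}
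\min\{|\tau|,1\}\le|h|\le2\min\{|\tau|,1\}.
\end{equation}

Introduce the heading error and two gates,
\[
\psi=\theta-h(y),\qquad b_1=b(10\psi/\epsilon),\qquad b_2=b_1\,b(10\tau/\epsilon).
\]
With a prime denoting differentiation in an auxiliary time $s$, consider the smooth system
\begin{equation}\label{eq:F}
y'=-b_1y,\qquad x'=p\,y'-b_2x,\qquad \theta'=-\psi+\frac{dh}{dy}\,y' .
\end{equation}
Let $F(Q)\in\mathbb R^3$ be its body rate, computed from \eqref{eq:kin}. This fixes the direction of the correction. To fix its speed, put
\[
A_\theta=\lambda|\theta|,\qquad A_x=2\arctan|x|,\qquad A_y=2\arctan|y|,\qquad A_\tau=\lambda\min\{|\tau|,1\},
\]
and, for a gain $k>0$,
\begin{equation}\label{eq:Om}
\rho=\sqrt{A_\theta^2+A_x^2+A_y^2+4(1-\epsilon^2)\lambda^2h^2},\qquad
\Omega_*(Q)=10k\rho\,\frac{F(Q)}{\|F(Q)\|_M},\qquad \Omega_*(I)=0 .
\end{equation}
Given a tolerance $\eta>0$, the proposed SF-GVF is
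\begin{equation}\label{eq:gvf}
\chi(\xi)=a(\xi)\,\nu(\xi)\begin{bmatrix}R_e^\top\wref\\1\end{bmatrix}
+\begin{bmatrix}\Omega_*(R_e)\\0\end{bmatrix},\qquad
a=b\!\left(\frac{\|(R_e^\top-I)\wref\|_M}{\eta\,\|\wref\|_M}\right).
\end{equation}
The first term is the tangential term of \cite{source} multiplied by $a$. This factor makes the reference point wait while the error could turn a cheap reference rate into an expensive command. It is smooth because $b$ is constant near zero. By \eqref{eq:err}, the corrective rate of \eqref{eq:gvf} is exactly $\Omega_*(R_e)$.

The first two lemmas compare the distance and the length of the integral curves with the same four quantities.

\begin{lemma}[Distance bounds]\label{lem:dist}
For every $Q\in\mathcal B$, each of $A_\theta,A_x,A_y,A_\tau$ is at most $d(Q)$.
\end{lemma}

\begin{proof}
Write $d=d(Q)$, and let $Q(s)$, $0\le s\le d$, be a shortest unit-speed curve from $I$ to $Q$. Its body rate satisfies $\|\Omega\|\le1/\lambda$, $\Omega_2^2+\Omega_3^2\le1$ and $|\Omega_3|\le\epsilon$.

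The rotation angle of $Q$ is therefore at most $d/\lambda$. It is at least $|\theta|$, because $q_0\le\cos(\theta/2)$. Hence $A_\theta\le d$.

The unit vector $Q(s)e_1$ moves with speed $(\Omega_2^2+\Omega_3^2)^{1/2}\le1$, and it ends at the angle $2\arctan|\zeta|$ from $e_1$. Hence
\begin{equation}\label{eq:swing}
\max\{A_x,A_y\}\le2\arctan|\zeta|\le d .
\end{equation}

Finally, let $r(s)=Q(s)^\top e_2$. Then $r(0)=e_2$ and $r'=r\times\Omega$, so $|r_3(s)|\le s/\lambda$ and
\[
|r_1'|=|r_2\Omega_3-r_3\Omega_2|\le\epsilon+s/\lambda .
\]
By \eqref{eq:chart}, $r_1(d)=e_2^\top Qe_1=2y/N$. Thus $2|y|/N\le\epsilon d+d^2/(2\lambda)$. Suppose that $d<A_\tau$. Then $d<\lambda|\tau|$ and $d<1$, and \eqref{eq:swing} gives $N\le\sec^2(1/2)<\sqrt2$. It follows that
\[
|y|<\frac{\lambda|\tau|}{2}\cdot\frac{2\epsilon+|\tau|}{\sqrt2}\le\frac{\lambda|\tau|}2\sqrt{\tau^2+4\epsilon^2},
\]
which contradicts \eqref{eq:ytau}.
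\end{proof}

\begin{lemma}[Length of the integral curves]\label{lem:len}
Every solution of \eqref{eq:F} stays in $\mathcal B$ and converges to $I$. The length $V(Q)$ of the solution starting at $Q$ satisfies
\begin{equation}\label{eq:V}
d(Q)\le V(Q)\le A_\theta+1.2A_x+2.1A_y+10.7A_\tau\le15\,d(Q).
\end{equation}
\end{lemma}

\begin{proof}
Throughout the proof, the $A$'s are evaluated at the initial point $(x_0,y_0,\theta_0)$.

\emph{Convergence.} We have $\psi'=-\psi$, and $|y|$ is nonincreasing. Where $b_1=0$, the coordinate $y$ is constant and $\theta$ moves toward $h(y)\in[-\pi/2,\pi/2]$. Where $b_1>0$, we have $|\theta|\le\pi/2+0.1$. So $\theta$ stays in a compact subset of $(-\pi,\pi)$. The equation for $x$ is linear with bounded coefficients, so the solution exists for all $s\ge0$. Eventually $b_1=1$, and then $y\to0$ exponentially. Hence eventually $b_2=1$, and $x\to0$. Also $\theta=\psi+h(y)\to0$.

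\emph{A basic integral.} Differentiating \eqref{eq:ytau} gives
\[
\frac{dy}{d\tau}=\lambda\,\frac{\tau^2+2\epsilon^2}{\sqrt{\tau^2+4\epsilon^2}}\le\lambda\sqrt{\tau^2+\epsilon^2}.
\]
If $\cos h\ne0$, then $|\tau|<1$, and \eqref{eq:h} gives
$\cos h/\sigma=(\tan^2h+\epsilon^2)^{-1/2}\le(\tau^2+\epsilon^2)^{-1/2}$.
Moreover, $\sigma\ge|\sin h|$ implies
\begin{equation}\label{eq:sig}
|p|\le\frac{\cos h}\sigma,\qquad \frac1\sigma\le1+\frac{\cos h}\sigma .
\end{equation}
Since $y$ is monotone, we obtain
\begin{equation}\label{eq:basic}
\int_0^\infty|p\,y'|\,ds\le\int_0^\infty\frac{\cos h}{\sigma}\,|y'|\,ds\le A_\tau .
\end{equation}

\emph{The speed.} For $z\in\mathbb C$, define the norm
\[
|z|_\theta=\bigl((\operatorname{Re}e^{-i\theta}z)^2+\epsilon^{-2}(\operatorname{Im}e^{-i\theta}z)^2\bigr)^{1/2}.
\]
By \eqref{eq:kin} and $\lambda\le1$,
\[
\|F\|_M\le\lambda|\theta'|+\frac2N|\zeta'|_\theta+\frac2N|xy'-yx'|,
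\]
where $\zeta'=(p+i)y'-b_2x$ and $xy'-yx'=(x-py)y'+b_2xy$.

From \eqref{eq:funcs}, $e^{-ih}(p+i)=(\sin h+i\epsilon^2\cos h)/\sigma^2$, so $|p+i|_h=1/\sigma$. The inequalities $|z|\le|z|_\theta\le|z|/\epsilon$ hold for every heading, and they imply $|z|_\theta\le(1+|\theta-h|/\epsilon)\,|z|_h$. Therefore $|p+i|_\theta\le1.1/\sigma$ wherever $b_1>0$.

Wherever $b_2>0$, we have $|\psi|,|\tau|\le\epsilon/10$ and $h=\tau$. Hence $|\theta|\le\epsilon/5$, $|1|_\theta\le\sqrt{1+1/25}\le1.02$ and $|y|\le0.12$. Altogether,
\begin{equation}\label{eq:speed}
\|F\|_M\le\lambda|\theta'|+\frac{2.2}{N\sigma}|y'|+1.15\,\frac{2b_2|x|}{N}+\frac{2(|x|+|py|)}N|y'| .
\end{equation}

\emph{Integration.} We bound the integrals of the four terms of \eqref{eq:speed} in turn.
\begin{enumerate}
\item Both $\psi$ and $h$ tend monotonically to zero, so the variation of $\theta$ is at most $|\theta_0|+2|h(y_0)|$. By \eqref{eq:h}, the first term contributes at most $A_\theta+4A_\tau$.

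\item By \eqref{eq:sig}, \eqref{eq:basic} and $N\ge1+y^2$, the second term contributes at most $1.1A_y+2.2A_\tau$.

\item Almost everywhere, $(2\arctan|x|)'\le2|py'|-2b_2|x|/(1+x^2)$. By \eqref{eq:basic} and $N\ge1+x^2$, the third term contributes at most $1.15(A_x+2A_\tau)$.

\item Since $2|y|\le N$, the part of the fourth term containing $p$ contributes at most $A_\tau$. For the part containing $x$, consider first the initial interval on which $|\tau|\ge1$, if there is one. There $p=b_2=0$, so $x=x_0$, and the contribution is at most
\[
\int_0^{|y_0|}\frac{2|x_0|\,dy}{1+x_0^2+y^2}
=\frac{2|x_0|}{\sqrt{1+x_0^2}}\arctan\frac{|y_0|}{\sqrt{1+x_0^2}}\le A_y .
\]
On the remaining interval, $|y|\le\frac{\sqrt5}2A_\tau$ by \eqref{eq:ytau}, and $2|x|\le N$. So the fourth term contributes at most $A_y+2.2A_\tau$ in total.
\end{enumerate}
Adding these bounds gives the middle inequality of \eqref{eq:V}. The first inequality holds because the curve tends to $I$, and the last follows from Lemma~\ref{lem:dist}.
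\end{proof}

\begin{lemma}[Speed normalization]\label{lem:speed}
The map $\Omega_*$ is $C^1$ on $\mathcal B$. It equals $F$ times a positive continuous function, and
\[
kV\le\|\Omega_*\|_M\le44\,k\,d .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:len}, $F$ vanishes only at $I$. The function $\rho^2$ is smooth and also vanishes only at $I$. So $\Omega_*$ is smooth away from $I$.

Let $v=(x,y,\theta)$. Near $v=0$ both gates equal $1$, $h=y/(\lambda\epsilon)+O(|y|^3)$ and $p=O(|y|)$. Thus \eqref{eq:F} reads $v'=-v+O(\|v\|^2)$. The smooth functions $\|F\|_M^2$ and $\rho^2$ then have the same expansion
\[
\lambda^2\theta^2+4x^2+4\epsilon^{-2}y^2+O(\|v\|^3).
\]
Consequently $\mu:=\rho/\|F\|_M$ satisfies $\mu=1+O(\|v\|)$ and $\nabla\mu=O(1)$ for $v\neq0$. Hence $\mu F$ is differentiable at $0$ with derivative $DF(0)$, and $D(\mu F)=\mu\,DF+F\,\nabla\mu^\top\to DF(0)$. This proves the first two claims.

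We have $\|\Omega_*\|_M=10k\rho$. Lemma~\ref{lem:dist} and \eqref{eq:h} give $\rho^2\le19d^2$, so $10\rho\le44d$.

For the lower bound, put $B=(A_y^2+4(1-\epsilon^2)\lambda^2h^2)^{1/2}$. By \eqref{eq:ytau}, $|y|\ge\epsilon A_\tau$. Since $\epsilon A_\tau\le1$, concavity of the arctangent gives $A_y\ge\frac\pi2\epsilon A_\tau$. Together with $\lambda|h|\ge A_\tau$, this yields $B\ge\frac\pi2A_\tau$. Now \eqref{eq:V} and the Cauchy--Schwarz inequality give
\[
V\le A_\theta+1.2A_x+9B\le10\rho .\qedhere
\]
\end{proof}

\begin{prop}[Exponential convergence and path invariance]\label{prop:conv}
Under \eqref{eq:gvf}, every solution starting in $\mathcal D$ exists in $\mathcal D$ for all $t\ge0$, and
\[
E(\xi_0)=V(R_e(0)),\qquad V(R_e(t))\le e^{-kt}\,V(R_e(0)).
\]
The set $\Ph$ is forward invariant, and $u_\gamma=\nu$ whenever $\|\phi\|\le0.8\,\eta\,\ell_1/\ell_3$.
\end{prop}

\begin{proof}
The error obeys the autonomous equation $\dot R_e=R_e\Omega_*(R_e)^\wedge$. By Lemma~\ref{lem:speed}, its forward orbits are those of \eqref{eq:F}, and these have compact closure in $\mathcal B$. Since $0\le a\le1$, Assumption~\ref{as:nu} gives $\frac d{dt}(1+\gamma^2)\le2c_\nu(1+\gamma^2)$. So solutions are forward complete.

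Length does not depend on parametrization, so $E=V$. As $V$ is the length that remains to be traveled, $\dot V=-\|\Omega_*\|_M\le-kV$. Invariance follows from $\Omega_*(I)=0$. Finally,
\[
\|(R_e^\top-I)\wref\|_M\le(\ell_3/\ell_1)\,\|\phi\|\,\|\wref\|_M,
\]
so $a=1$ under the stated condition.
\end{proof}

\begin{prop}[Non-degeneracy]\label{prop:nd}
The field \eqref{eq:gvf} vanishes only where $\phi=0$ and $\nu=0$.
\end{prop}

\begin{proof}
If $\chi=0$, then $\Omega_*(R_e)=0$ by \eqref{eq:err}, so $R_e=I$. There $a=1$, and hence $\nu=u_\gamma=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:path} and~\ref{as:nu} hold. For every symmetric $M\succ0$ and all $k,\eta>0$, the field \eqref{eq:gvf} solves Problem~\ref{prob}. Moreover, along every solution starting in $\mathcal D$:
\begin{enumerate}
\item[(i)] $E(\xi_0)\le15\,d(R_e(0))$, so that $\kappa_M(\chi)\le15$;
\item[(ii)] $d(R_e(t))\le15\,e^{-kt}\,d(R_e(0))$ for all $t\ge0$;
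\item[(iii)] $\|\omega\|_M\le(1+\eta)\|\nu\wref\|_M+44\,k\,d(R_e)$;
\item[(iv)] $\dot\gamma=\nu(\xi)$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The field is $C^1$ by Lemma~\ref{lem:speed}. Propositions~\ref{prop:conv} and~\ref{prop:nd}, combined with \eqref{eq:V}, give the three conditions of Problem~\ref{prob} as well as (i), (ii) and (iv). Wherever $a>0$, we have $\|R_e^\top\wref\|_M\le(1+\eta)\|\wref\|_M$. Together with Lemma~\ref{lem:speed}, this gives (iii).
\end{proof}

Because its constants do not depend on $M$, the theorem also applies to rate limits that are not ellipsoidal. Let $U\subset\mathbb R^3$ be compact, convex and symmetric about the origin, with nonempty interior. Let $\|\cdot\|_U$ be the norm with unit ball $U$, and let $T_U(Q)$ be the minimum time needed to steer $Q$ to $I$ with body rates in $U$.

\begin{cor}[Actuation envelopes]\label{cor:env}
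Let Assumptions~\ref{as:path} and~\ref{as:nu} hold, and suppose that $\|\nu\wref\|_U\le1-2\delta$ on $\mathcal D$ for some $\delta\in(0,\frac12]$. For each $k>0$, Problem~\ref{prob} has a solution with $\omega(\xi)\in U$ on all of $\mathcal D$ and
\[
T_U(R_e(t))\le26\,T_0\,e^{-k(t-26T_0/\delta)},\qquad T_0:=T_U(R_e(0)).
\]
\end{cor}

\begin{proof}
By John's theorem for symmetric convex bodies \cite{John}, there is $M\succ0$ with $\|\cdot\|_U\le\|\cdot\|_M\le\sqrt3\,\|\cdot\|_U$. Measuring lengths with this $M$, we have $T_U\le d\le V\le15\sqrt3\,T_U\le26\,T_U$.

Use \eqref{eq:gvf} with $\eta=\delta/\sqrt3$, and replace $\Omega_*$ by $\Omega_*/(1+\|\Omega_*\|_M^2/\delta^2)^{1/2}$. The error orbits are unchanged, so the field still solves Problem~\ref{prob}. The tangential part of $\omega$ has $U$-norm at most $(1+\delta)(1-2\delta)\le1-\delta$, and the correction has $U$-norm at most $\delta$. Thus $\omega\in U$.

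Off the path, Lemma~\ref{lem:speed} gives $-\dot V\ge\bigl(1/(kV)+1/\delta\bigr)^{-1}$. So $V/\delta+k^{-1}\log V$ decreases at a rate of at least one. It follows that $V(t)\le V(0)\,e^{-k(t-V(0)/\delta)}$, which proves the estimate.
\end{proof}

\section{Limits on the length ratio}\label{sec:limits}

The field \eqref{eq:gvf} is asymmetric: the drift $py'$ in \eqref{eq:F} has the same sign for both signs of $y$. Its error curves are also not geodesics in general. This section shows that both features are necessary.

\subsection{Symmetric fields and the original SF-GVF}

The half-turn $S=\exp(\pi e_3^\wedge)$ preserves $M$. Call a field \emph{symmetric} if its corrective rate depends only on $R_e$ and satisfies $\Omega(SQS)=S\,\Omega(Q)$.

For comparison, the field of \cite{source} with gain $K\succ0$ has the corrective rate
\begin{equation}\label{eq:orig}
\Omega=-(I+ww^\top)\,J_r^{-\top}(\phi)\,K\phi,\qquad w=R_e^\top\wref .
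\end{equation}
Here $J_r$ is the right Jacobian of the matrix exponential. It satisfies $\dot\phi=J_r^{-1}(\phi)\,\Omega$ and $J_r^{-\top}(\phi)\,\phi=\phi$.

\begin{prop}[Loss proportional to the anisotropy]\label{prop:sym}
Let $M\succ0$ be arbitrary.
\begin{enumerate}
\item[(a)] Every symmetric solution of Problem~\ref{prob} has $\kappa_M\ge\ell_3/(2\ell_2)$. The symmetric choice $\Omega=-k\phi$ has $\kappa_M\le\pi\ell_3/(2\ell_2)$.
\item[(b)] For every $K\succ0$, there are a path with constant $\wref$ and a convergent trajectory of \eqref{eq:orig} with $E/d\ge\ell_3/(6\ell_2)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) At $Q_\alpha=\exp(\alpha e_3^\wedge)$, symmetry forces $\Omega$ to be parallel to $e_3$. These rotations therefore form an invariant curve, and $E\ge\ell_3\alpha$ for $0<\alpha<\pi$. On the other hand,
\[
Q_\alpha=\exp(\tfrac\pi2e_1^\wedge)\exp(\alpha e_2^\wedge)\exp(-\tfrac\pi2e_1^\wedge),
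\]
so $d(Q_\alpha)\le2\pi\ell_2$. Letting $\alpha\to\pi$ gives the lower bound.

For the upper bound, put $M'=\operatorname{diag}(\ell_1^2,\ell_2^2,\ell_2^2)$ and $J=\frac12(\operatorname{tr}M')I-M'\succeq0$. Then $M'\preceq M\preceq(\ell_3/\ell_2)^2M'$, and $\|\Omega\|_{M'}=\|\dot QJ^{1/2}\|_F$ in the Frobenius norm. For $Q=\exp(\alpha n^\wedge)$ with $\|n\|=1$ and $0<\alpha<\pi$, it follows that
\[
d(Q)\ge\|(Q-I)J^{1/2}\|_F=2\sin(\alpha/2)\,\|n\|_{M'}\ge\frac{2\ell_2}{\pi\ell_3}\,\alpha\|n\|_M .
\]
The transient length under $\Omega=-k\phi$ is $\alpha\|n\|_M$.

(b) Some unit eigenvector $n$ of $K$ has $|n_3|\ge1/\sqrt3$. Choose a constant $\wref\perp n$. If $\phi$ is parallel to $n$, then $w^\top n=0$, and \eqref{eq:orig} reduces to $\Omega=-K\phi$. The trajectory from $\phi=3n$ thus stays on this line, and $E=3\|n\|_M\ge\sqrt3\,\ell_3$. Euler angles about $e_1,e_2,e_1$ show that $d\le3\pi\ell_2$ on $\SO$. Finally, $\sqrt3/(3\pi)>1/6$.
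\end{proof}

\begin{remark}[Non-scalar gains]
A non-scalar gain can also make \eqref{eq:orig} leave $\mathcal D$. Take a unit vector $n$ that is not an eigenvector of $K$. At $\phi=\pi n$ we have $J_r^{-1}=nn^\top+\frac\pi2n^\wedge$, so
\[
z:=J_r^{-\top}K\phi=\pi\bigl((n^\top Kn)\,n-\tfrac\pi2\,n\times Kn\bigr)
\]
is not parallel to $n$. Hence $\frac d{dt}\|\phi\|=-n^\top z-(n^\top w)(w^\top z)$ is positive for a suitable $w$. With the constant rate $\wref=\exp(\pi n^\wedge)w$, the equation for $\phi$ is autonomous and smooth across $\|\phi\|=\pi$. Solutions starting near $\pi n$ then reach $\partial\mathcal D$ in finite time. The convergence statement of \cite{source} therefore needs a restriction on $K$ or on $\wref$. Scalar gains are not affected.
\end{remark}

\subsection{A lower bound for all fields}

The next lemma uses the fact that a continuous flow must send some trajectory through any given point, even if no shortest curve passes through that point.

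\begin{lemma}[Passage through a prescribed error]\label{lem:pass}
Let $M\succeq I$, and let $\chi$ solve Problem~\ref{prob} with $\kappa:=\kappa_M(\chi)<\infty$. Let $0<L<1/2$, and let $P\ne I$ have rotation angle at most $L$. Then there is $Q\in\mathcal B$ with
\[
d(P,Q)\le L,\qquad L+d(P)\le\kappa\,d(Q).
\]
\end{lemma}

\begin{proof}
Fix $\gamma(0)=0$. Let $c_Q(s)$ be the error curve starting at $Q$, parametrized by $M$-arclength and extended by $I$ after its end.

We first show that $(Q,s)\mapsto c_Q(s)$ is continuous. Given $Q$ and $\varepsilon>0$, choose $T$ with $d(R_e(T))<\varepsilon$. Solutions from nearby initial errors are $C^1$-close on $[0,T]$, and their remaining lengths after $T$ are below $\kappa\varepsilon$. So the error curves and their arclength functions depend continuously on $Q$, uniformly in $t\in[0,\infty)$. Each $c_Q$ is $1$-Lipschitz, and the claim follows.

Let $\mathcal B_L$ be the closed ball of rotations with angle at most $3L$. Since $M\succeq I$, the rotation angle changes by at most $L$ along a curve of length $L$. For $Q\in\partial\mathcal B_L$ and $0\le s\le L$, the point $c_Q(s)$ therefore has angle at least $2L$ and differs from $P$. By homotopy invariance of the Brouwer degree in $\mathcal B\cong\mathbb R^3$, the map $Q\mapsto c_Q(L)$ on $\mathcal B_L$ has degree one at $P$. So $c_Q(L)=P$ for some $Q$. This curve travels the length $L$ to $P$ and at least $d(P)$ afterwards, which gives both inequalities.
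\end{proof}

We also use two standard facts of sub-Riemannian geometry.

First, let $d_\ell$ be the distance of $M=\operatorname{diag}(1,1,\ell^2)$. As $\ell\to\infty$, it converges uniformly on $\SO\times\SO$ to the distance $d_\infty$ obtained by admitting only curves with $\Omega_3=0$ \cite{Gromov}.

Second, let $d_H$ be the Heisenberg distance on $\mathbb R^3$. It is the least planar length $\int\|(\dot g_1,\dot g_2)\|\,dt$ among curves with $\dot g_3=g_1\dot g_2-g_2\dot g_1$. Shortest curves from the origin project to circular arcs or segments that turn through at most $2\pi$ and enclose the signed area $g_3/2$ with their chord \cite[Ch.~1]{Mont}. For arcs on a fixed chord, the derivative of the length with respect to the area is the curvature. Hence $|\partial\, d_H(0,g)^2/\partial g_3|$ equals the turning angle and is at most $2\pi$. Vertical translations are isometries of $d_H$, so for $z>0$,
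\begin{equation}\label{eq:dido}
d_H(0,ze_3)^2=2\pi z,\qquad d_H(0,g)^2\le d_H(ze_3,g)^2+2\pi z .
\end{equation}

\begin{theorem}\label{thm:lower}
For every $c<\sqrt2$ there is $\ell_0$ with the following property. If $M=\operatorname{diag}(1,1,\ell^2)$ with $\ell\ge\ell_0$, then every solution of Problem~\ref{prob}, for any path and any progression behavior, has $\kappa_M>c$.
\end{theorem}

\begin{proof}
Suppose that there are solutions with $\kappa_M\le c$ along a sequence $\ell\to\infty$. Fix a small $L>0$, and let $P=\Cay(ze_3)$ with $z=L^2/(8\pi)$. Apply Lemma~\ref{lem:pass} for each $\ell$ and pass to a convergent subsequence. We obtain $Q\in\SO$ with
\begin{equation}\label{eq:limit}
d_\infty(P,Q)\le L,\qquad L+d_\infty(I,P)\le c\,d_\infty(I,Q).
\end{equation}

By \eqref{eq:cay}, the constraint $\Omega_3=0$ reads exactly $\dot g_3=g_1\dot g_2-g_2\dot g_1$ in Cayley coordinates. Along such a curve, $\|\Omega\|=(2+O(\|g\|))\,\|(\dot g_1,\dot g_2)\|$. Admissible curves from $I$ or $P$ whose length is $O(L)$ in either sense stay in $\|g\|=O(L)$. Thus $d_\infty=(2+O(L))\,d_H$ for the three pairs of points in \eqref{eq:limit}.

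Now \eqref{eq:dido} gives $d_\infty(I,P)=L+O(L^2)$ and $d_\infty(I,Q)\le\sqrt2\,L+O(L^2)$. Substituting into \eqref{eq:limit} yields $2\le\sqrt2\,c+O(L)$, which is false for small $L$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For every left-invariant metric, the kinematic path-following problem on $\SO$ has a closed-form $C^1$ solution on the full domain $\mathcal D$. Its transient length, overshoot and commanded rate are bounded with constants that do not depend on the metric. Such uniformity is impossible for symmetric error feedback, and the best universal length ratio lies between $\sqrt2$ and $15$.

The exact value of that ratio is open. It would also be useful to know how steep a field with a bounded ratio must be as the anisotropy grows, since this determines the demands on the inner loop.

\end{document}
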